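\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\erf}{\mathrm{erf}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{The Student ensemble with true correlations: equivalence with volatility noise and threshold of detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which true correlations can be detected from the Pearson matrix of $T$ observations of $N$ multivariate Student variables, at fixed $T/N$ and fixed Student exponent. We consider a rotation invariant random model with at most $N^2$ factors of bounded positive strengths $\theta_k$, and set $\Theta=\sum_k\theta_k^2$. We prove that the law of the whole Pearson matrix is within $N^{-3/4+\epsilon}(1+\Theta)$, in total variation, of the law for uncorrelated variables with an explicitly modified volatility distribution. When the volatility distribution is known exactly, the threshold of detection is $\Theta\asymp\sqrt N$, and we compute the limiting error of the best test for $\Theta\le N^{3/4-\epsilon}$. Finally, we show that finitely many deterministic factors of any fixed positive strengths leave the joint law of the eigenvalues asymptotically unchanged.
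\end{abstract}

\maketitle

\section{Introduction}

A correlation matrix estimated from $T$ observations of $N$ variables is largely noise when $Q=T/N$ is of order one, and one would like to know which part of it is not. For zero mean observations $r^t\in\mathbb R^N$, the Pearson estimator of the true matrix ${\bf C}$ is
\begin{equation}\label{E}
{\bf E}=\frac1T\sum_{t=1}^T r^t(r^t)^\top .
\end{equation}
The Gaussian case is well understood. If ${\bf C}=1$, the eigenvalues of ${\bf E}$ fill the Mar\v{c}enko-Pastur band \cite{MP}. If ${\bf C}$ has one eigenvalue $1+\theta$, which we call a factor of strength $\theta$, an outlier leaves the band as soon as $\theta>Q^{-1/2}$ \cite{BBAP,BS}. Even below this transition the joint law of the eigenvalues carries information on the factor. Onatski, Moreira and Hallin found the power of the best test \cite{OMH}, and Dobriban that of the best linear statistic for more general backgrounds \cite{Dob}.

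Stock returns share a fluctuating volatility. To account for it, Biroli, Bouchaud and Potters \cite{BBP} introduced the {\it Student ensemble}
\begin{equation}\label{model}
r^t=e^{x_t/2}\,{\bf C}^{1/2}\eta^t,\qquad p_0(x)=\frac{\exp(-\mu x/2-e^{-x})}{\Gamma(\mu/2)} .
\end{equation}
Here the $\eta^t$ are standard Gaussian vectors, the log-volatilities $x_t=\log\sigma_t^2$ have density $p_0$, and all are independent. (The overall scale of $\sigma_t$ is irrelevant.) They computed the density of states for ${\bf C}=1$, which has a power-law tail and no right edge; see \cite{ElK} for a proof. It fits financial data much better than the Mar\v{c}enko-Pastur law used in \cite{Laloux}. Two questions remained. How many large eigenvalues should be counted as meaningful? And should deviations from the noise spectrum be attributed to true correlations or to the model of volatility?

Later work has studied particular statistics. For bounded volatilities, Li and Yao showed that linear statistics of the eigenvalues fluctuate on the scale $\sqrt N$, instead of order one \cite{LY}. Ding, Xie, Yu and Zhou showed that for unbounded volatilities the top eigenvalues follow the most volatile days, so that tests built on them need diverging factors \cite{DXYZ}; see also \cite{HXZZ}. As the Gaussian case shows, the failure of some statistics does not mean that the information is absent. We know of no earlier result that determines the power of the best test based on ${\bf E}$.

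In this work we determine it, for any fixed $\mu>0$ and $Q>0$, and for positive factors. We use a rotation invariant random model of ${\bf C}$, defined in Section II, with $K\le N^2$ factors. It covers both a few strong factors and many weak ones spread over the noise band. Put $\Theta=\sum_k\theta_k^2$. For bounded strengths and $\Theta\le N^{3/4-\epsilon}$, we prove that the factors are equivalent, in total variation, to an explicit small change of the volatility distribution (Theorem \ref{main}). No function of ${\bf E}$ can then tell the two explanations apart. In the same range, if the volatility distribution is known exactly, we obtain the limiting error of the best test, and the threshold is $\Theta\asymp\sqrt N$ (Theorem \ref{power}). Thus $o(\sqrt N)$ factors are invisible, even if each of them would produce an outlier in Gaussian data. For a fixed number of factors of fixed strengths, the same conclusion holds for deterministic ${\bf C}$ (Theorem \ref{fixed}).

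The proof starts from an exact exchange of the roles of stocks and days. For limiting spectra, a similar exchange follows from free compression \cite{NS}. To reach the full law, we show that the response of {\it any} bounded function of a Wishart matrix to the true eigenvalues varies smoothly along the spectrum. This combines two known ideas: derivatives of spectral functions are divided differences \cite{Bhatia}, and Gaussian likelihoods expand in orthogonal cycle statistics \cite{BM}. We then build an approximate transport of the volatilities, in the spirit of \cite{BFG}.

\section{Wishart-Student matrices with factors}

\subsection{Factors and volatilities}

Let $v_1,\dots,v_K$ be independent centered Gaussian vectors of covariance $1/N$, independent of the $x_t$ and $\eta^t$. For $\theta_k\ge0$ set
\begin{equation}\label{prior}
L_k=e^{-\theta_k/2N}\,(1+\theta_kv_kv_k^\top)^{1/2},\qquad {\bf C}=L_K\cdots L_1L_1\cdots L_K .
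\end{equation}
The scalar prefactor compensates the added variance. The law of ${\bf C}$ is rotation invariant.

For bounded strengths and $K\le N^{1-\epsilon}$, this is the usual spiked model with strengths specified up to $o(1)$. Indeed, let $V$ have columns $v_k$, let $U$ be the strictly upper triangular part of $V^\top V$, and let $\Lambda=\mathrm{diag}(\sqrt{1+\theta_k}-1+o(1))$ be such that $L_k\propto1+\Lambda_{kk}v_kv_k^\top$. Then $L_1\cdots L_K$ is $1-o(1)$ times $1+V\Lambda(1-U\Lambda)^{-1}V^\top$. In probability $\|V^\top V-1\|=O(\sqrt{K/N})$, and triangular truncation costs a factor $O(\log K)$. So ${\bf C}$ has $K$ eigenvalues $1+\theta_k+o(1)$, and the others are $1-o(1)$, uniformly.

We write $P_\theta$ for the law of ${\bf E}$ in the model (\ref{model}), (\ref{prior}). We write $P^u$ for its law when ${\bf C}=1$ and each $x_t$ is replaced by $x_t+u(x_t)$, so that $P^0$ is pure Student noise. The total variation distance is $\|P-P'\|=\sup_A|P(A)-P'(A)|$, and $\av{\cdot}$ denotes expectation. For $0<\im\zeta\le\pi$ define
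\[
f(\zeta)=\frac1{e^\zeta-1},\qquad M_0(\zeta)=\int f(\zeta-x)p_0(x)\,dx .
\]
The change of volatility that imitates the factors is
\begin{equation}\label{u}
u=\frac1T\sum_{k=1}^K b_{\theta_k},\qquad b_\theta(x)=\int_0^{Q\theta}\big(\alpha_{0,\tau}(x)-1\big)d\tau,\qquad \alpha_{0,\tau}(x)=\frac1{|1-\tau M_0(x+i0)|^{2}} .
\end{equation}

\begin{theorem}\label{main}
Fix $\mu,Q,\epsilon>0$. There is $c_0>0$ such that, for all large $N$, all $K\le N^2$ and all $0\le\theta_k\le N^{c_0}$, with $u$ given by (\ref{u}),
\[
\|P_\theta-P^u\|\le N^{-3/4+\epsilon}(1+\Theta),\qquad \|P_\theta-P^0\|\le N^{-1/2+\epsilon}(1+\Theta).
\]
\end{theorem}

We shall remove the factors one at a time. The starting point is that one factor among the stocks is exactly one factor among the days. Let $X$ be an $N\times T$ standard Gaussian matrix, $g\in\mathbb R^T$ a standard Gaussian vector, and $D=\mathrm{diag}(e^{x_t})$.

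\begin{lemma}\label{dual}
Given $D$, the matrix $(1+\theta v_1v_1^\top)^{1/2}XD^{1/2}$ has the law of a matrix $Y$ whose rows are, given $g$, independent centered Gaussian vectors of covariance
\begin{equation}\label{Sigma}
\Sigma=D^{1/2}\Big(1+\frac\tau T\,gg^\top\Big)D^{1/2},\qquad \tau=Q\theta .
\end{equation}
\end{lemma}
\begin{proof}
Condition $(X+\sqrt\theta\,v_1g^\top)D^{1/2}$ either on $v_1$ or on $g$.
\end{proof}

The eigenvalues of $\Sigma$ therefore act as new volatilities. They are not independent, since they repel each other. We have to show that ${\bf E}$ hardly resolves this repulsion.

\subsection{Response to the true eigenvalues}

Fix a measurable function $\phi$ of $N\times N$ matrices with $|\phi|\le1$. Let $\Phi(\Sigma)=\av{\phi(YY^\top/T)}$, where $Y$ has $N$ independent centered Gaussian rows of covariance $\Sigma$. This is a smooth function of $\Sigma$ that depends only on its eigenvalues $d_1,\dots,d_T$. When these are distinct, put $\omega_i=\partial\Phi/\partial d_i$. For a set $I$ of indices, the divided difference is
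\[
\omega[I]=\sum_{i\in I}\frac{\omega_i}{\prod_{j\in I\setminus\{i\}}(d_i-d_j)} .
\]

\begin{lemma}\label{cycles}
For each $l\ge1$ there is $C_l$, depending only on $l$, such that
\[
\sum_{|I|=l}\Big(\omega[I]\prod_{i\in I}d_i\Big)^2\le C_lN^l .
\]
\end{lemma}
\begin{proof}
Take $\Sigma$ diagonal, and let $\eta^j$ be the $j$-th column of $Y$ divided by $\sqrt{d_j}$. For $l=1$ we have $2d_i\omega_i=\av{\phi H_{\{i\}}}$, with $H_{\{i\}}=|\eta^i|^2-N$.

For $l\ge2$, say $I=\{1,\dots,l\}$, add $\epsilon_j$ to the entries $(j,j+1)$ and $(j+1,j)$ of $\Sigma$, with indices modulo $l$. Modulo the squares $\epsilon_j^2$, this multiplies $\det(z-\Sigma)$ by $1-2\epsilon_1\cdots\epsilon_l/\prod_{j\in I}(z-d_j)$. Hence $d_i$ moves by $2\epsilon_1\cdots\epsilon_l/\prod_{j\in I\setminus\{i\}}(d_i-d_j)$ for $i\in I$, and the other eigenvalues stay fixed. It follows that $\partial_{\epsilon_1}\cdots\partial_{\epsilon_l}\Phi=2\omega[I]$ at $\epsilon=0$.

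On the Gaussian density of $Y$, the derivative $\partial_{\epsilon_j}$ acts as $\sum_a\partial_{Y_{aj}}\partial_{Y_{a,j+1}}$. Therefore
\[
2\,\omega[I]\prod_{i\in I}d_i=\av{\phi H_I},
\]
where $H_I$ is the Wick ordered form of $\prod_j\eta^j\cdot\eta^{j+1}$, that is, its projection on Hermite polynomials of degree $2l$. H\"older's inequality gives $\av{H_I^2}\le C_lN^l$. Each $H_I$ has Hermite degree two in the columns of $I$ and degree zero in the others. So the $H_I$ are orthogonal, and Bessel's inequality concludes.
\end{proof}

\subsection{Estimates on the volatilities}

Fix a small $\delta>0$ and put $m=\lceil100/\delta\rceil$. We write $A\lesssim B$ if $|A|\le N^{O(\delta)}B$ for large $N$, with an absolute constant in the exponent. Constants $c,C$ may depend on $\mu,Q,\delta$.

Let $u$ be any function with $\|u\|_{C^{m+5}}\le N^{-1/5}$, and let $\kappa$ be the inverse of $x\mapsto x+u(x)$. The displaced log-volatilities have density $p_u=(p_0\circ\kappa)\kappa'$. Define $M_u$ and $\alpha_{u,\tau}$ as before, with $p_u$ in place of $p_0$. Since $|p_0^{(l)}|\le C(1+e^{-x})^lp_0$, the first $m+4$ derivatives of $p_u$ are bounded and integrable, and
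\begin{equation}\label{logder}
|p_u'|\le C(1+e^{-x})\,p_u .
\end{equation}

\begin{lemma}\label{reg}
The function $M_u$ and its first $m+3$ derivatives are bounded and extend continuously to the strip $0\le\im\zeta\le\pi$, with $\im M_u=-\pi p_u$ on the real line. If $c_0$ is small enough and $0\le\tau\le QN^{c_0}$, then $\tau\lesssim1$, and $(1-\tau M_u)^{-1}$ and its first $m+3$ derivatives are $\lesssim1$ on the strip. Moreover
\begin{equation}\label{alpha}
\|\alpha_{0,\tau}-1\|_{C^{m+5}}\lesssim\tau,\qquad \|\alpha_{u,\tau}-\alpha_{0,\tau}\circ\kappa\|_{C^1}\lesssim\tau\|u\|_{C^3}.
\end{equation}
For bounded $\tau$, the factors $N^{O(\delta)}$ can be replaced by constants.
\end{lemma}
\begin{proof}
On the strip $f(\zeta)=1/\zeta+O(1)$, so $|f*w|\le C(\|w\|_{L^1}+\|w\|_{C^1})$. This gives the first assertion, the boundedness of all derivatives of $M_0$, and $\|M_u-M_0\|_{C^l}\le C\|u\|_{C^{l+2}}$ for $l\le m+3$. It remains to prove
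\[
|1-\tau M_0|^{-1}\le C(1+\tau)^C ,
\]
since the other claims then follow by differentiation and by taking $c_0$ small.

The bound is clear if $\tau\sup|M_0|\le1/2$. Otherwise, note that $M_0\to-1$ as $\re\zeta\to-\infty$, and that $|M_0|\le Ce^{-c\,\re\zeta}$ on the right. The function $1-\tau M_0$ has no zero, because $\im M_0<0$ for $\im\zeta<\pi$ and $M_0<0$ for $\im\zeta=\pi$. On the upper boundary its modulus is at least one. On the real line its modulus is at least $1/2$ outside an interval $[-C,C\log(2+\tau)]$. Inside that interval it is at least $\pi\tau p_0\ge c(1+\tau)^{-C}$. The maximum principle finishes the proof.
\end{proof}

Until the end of Section II.D we fix such $u$ and $\tau$, write $p,M,\alpha$ for $p_u,M_u,\alpha_{u,\tau}$, and draw the $x_t$ independently from $p$. The eigenvalues $d_i=e^{\tilde x_i}$ of (\ref{Sigma}) are almost surely distinct. They are given by
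\begin{equation}\label{det}
\det(e^\zeta-\Sigma)=\big(1-\tau M_N(\zeta)\big)\prod_t(e^\zeta-e^{x_t}),\qquad M_N(\zeta)=\frac1T\sum_tg_t^2f(\zeta-x_t).
\end{equation}
We put $\Delta=M_N-M$.

The resolution of ${\bf E}$ near $x$ turns out to be $\bar p(x)=p(x)+N^{-1/2}$. Cover the window $\mathcal I=[-3\log\log N,3\log^2N]$ by intervals $J$ with bounded overlap, called cells, whose lengths satisfy $\ell_J\asymp N^{-2\delta}\bar p$ on $J$. Choose smooth $\chi_J\ge0$ supported in $J$, with $|\chi_J^{(l)}|\le C_l\ell_J^{-l}$ and $\sum_J\chi_J=1$ on $\mathcal I$. This is possible because $\bar p$ is Lipschitz. We have $\ell_J^{-1}\lesssim N^{1/2}$, and the number of cells is $\lesssim N^{1/2}$. Put $h_J=N^{-\delta}\ell_J$.

Let $\mathcal D$ be the set of $\zeta=x+iy$ with $x$ in a cell and $N^{-5\delta}\bar p(x)\le y\le1$. From $p(x')\le p(x)+C|x-x'|$ we get, on $\mathcal D$,
\begin{equation}\label{moment}
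\av{|f(\zeta-x_1)|^2}\le C\Big(\frac{p(x)}y+\log\frac2y\Big)\lesssim1,\qquad |f(\zeta-x_1)|\le\frac Cy\lesssim N^{1/2}.
\end{equation}
The following event $\Omega$ fails with probability smaller than any power of $N$.
\begin{itemize}
\item[(i)] For all $t$, $|g_t|\le\log N$ and $-2\log\log N\le x_t\le\log^2N$.
\item[(ii)] On $\mathcal D$, $\Delta\lesssim N^{-1/2}$ and $T^{-1}\sum_t|f(\zeta-x_t)|^2\lesssim1$.
\item[(iii)] Every {\it occupied} cell, meaning one that contains some $\tilde x_i$, contains at least $N^{1+\delta}\ell_J^2$ of them.
\end{itemize}
Here (i) follows from the tails of $p$ and $g_t$. Part (ii) follows from (\ref{moment}), Bernstein's inequality and a grid of polynomial size. Part (iii) is trivial if $N^{1+\delta}\ell_J^2\le1$. Otherwise $p\asymp\bar p$ on $J$, and the mean number of $x_t$ in $J$ is of order $N^{1+2\delta}\ell_J^2\ge N^\delta$. We then use Chernoff's bound and the interlacing of the $\tilde x_i$ with the $x_t$. On $\Omega$, all occupied cells lie inside $\mathcal I$.

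A {\it bump} on $J$ is a real function $w$ supported in $J$ with $|w^{(l)}|\le\ell_J^{-l}$ for $0\le l\le m+2$. The next lemma says that $\Phi$ feels a motion of the eigenvalues only through bumps.

\begin{lemma}\label{smooth}
On $\Omega$, for every signed measure $\rho=\sum_i\rho_i\delta_{\tilde x_i}$,
\[
\sum_i\rho_i\frac{\partial\Phi}{\partial\tilde x_i}\lesssim N^{1/4}\sup_{J,w}\frac{|\rho(w)|}{\ell_J}+N^{-40}\sum_i|\rho_i| ,
\]
where the supremum is over occupied cells $J$ and bumps $w$ on $J$.
\end{lemma}
\begin{proof}
Let $J$ contain $n\ge1$ eigenvalues. Let $B_J$ be the sum of $N^{-|I|}(\omega[I]\prod_{i\in I}d_i)^2$ over the sets $I$ of at most $m+1$ of them. Lemma \ref{cycles} gives $\sum_JB_J\le C$. The quantity $B_J$ is scale invariant, so we may assume $d_i\asymp1$ in $J$.

Choose at random a sequence $i_1,i_2,\dots$ of $\min(n,m)$ distinct eigenvalues in $J$. Let $\mathcal P$ be the polynomial interpolating $\omega$ at these points. By (iii), its Newton coefficients $\omega[i_1,\dots,i_l]$ have mean square at most
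\[
CB_J(N/n)^l\le CB_J\,\ell_J^{-2l}.
\]
If $n\le m$, the interpolation is exact throughout $J$. If $n>m$, the error at another eigenvalue $d_j$ is $\omega[i_1,\dots,i_m,j]\prod_{l\le m}(d_j-d_{i_l})$. The sum over $j$ of the squared errors thus has mean at most
\[
CB_J\,\ell_J^{2m}N^{m+1}n^{-m}\le CN^{1-m\delta}.
\]
By Markov's inequality, one sequence obeys all these bounds up to a constant.

For this sequence, $\chi_J(x)e^x\mathcal P(e^x)$ is $C\sqrt{B_J}/\ell_J$ times a bump. The sum of these functions over the occupied cells equals $\partial\Phi/\partial\tilde x_i=d_i\omega_i$ at each $\tilde x_i$, up to $O(N^{-40})$. Finally $\sum_J\sqrt{B_J}\lesssim N^{1/4}$ by the Cauchy-Schwarz inequality.
\end{proof}

We shall evaluate $\rho(w)$ from the transform $\hat\rho=f*\rho$ at a distance from the real axis. Put $c_j=(-1)^{j+1}\binom mj$.

\begin{lemma}\label{extra}
Let $U$ be holomorphic with $|U(x+iy)|\le N^{10}/y$ for $0<y\le1$. Let $w$ be supported in an interval of length one, with $|w^{(l)}|\le Ns^{-l}$ for $l\le m+2$, where $1/N\le s\le1$. If $0<h\le CN^{-\delta}s$, then
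\[
\int w(x)U(x+i0)\,dx=\sum_{j=1}^mc_j\int w(x)U(x+ijh)\,dx+O(N^{-20}).
\]
\end{lemma}
\begin{proof}
Let $Z(y)=\int w(x)U(x+iy)dx$. Integration by parts gives $|Z^{(l)}(y)|\le N^{11}s^{-l}/y$ for $l\le m+2$. Taylor's formula from $y=1$ then bounds $Z^{(m)}$ by $CN^{11}s^{-m-2}$ on $(0,1]$. So $Z(0+)$ exists, and the $m$-th finite difference of $Z$ at $0$ with step $h$ is at most $CN^{13-m\delta}$.
\end{proof}

For such $U$ we denote by $[U]$ the distribution $-\pi^{-1}\im U(x+i0)$. Thus $[\hat\rho]=\rho$, and $[\Delta]=T^{-1}\sum_tg_t^2\delta_{x_t}-p$.

\subsection{Adding one factor}

Let $F(\tau,x,g)=\Phi(\Sigma)$, with $\Sigma$ as in (\ref{Sigma}), and put $a=(\alpha p)'/p$. The following proposition is the main step. It says that increasing $\tau$ by $d\tau$ has nearly the same effect on $\av F$ as moving each $x_t$ by $\alpha(x_t)\,d\tau/T$.

\begin{proposition}\label{step}
Uniformly in $\phi$, in $\|u\|_{C^{m+5}}\le N^{-1/5}$ and in $0\le\tau\le QN^{c_0}$,
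\[
\av{\partial_\tau F}+\Big\langle F\cdot\frac1T\sum_ta(x_t)\Big\rangle\lesssim\tau N^{-3/4}+N^{-10}.
\]
\end{proposition}
\begin{proof}
{\it The vector field.} On the real line let $\gamma=2\tau\alpha/(1-\tau M)$. By Lemma \ref{reg}, $\gamma$ and its first $m+2$ derivatives are $\lesssim\tau$. Define
\[
\beta_s(x)=\re\Big(\gamma(x)\sum_J\chi_J(x)\sum_{j=1}^mc_j\big(g_s^2f(x+ijh_J-x_s)-M(x+ijh_J)\big)\Big),\qquad \beta=\frac1T\sum_{s=1}^T\beta_s .
\]
The function $\beta$ is a smoothed version of $\re(\gamma\Delta)$, which is the first order change of $\alpha$ when $M$ is replaced by $M_N$. Set
\[
\mathcal V=\partial_\tau-\sum_t\big(V_t\partial_{x_t}+W_t\partial_{g_t}\big),\qquad
V_t=\frac{g_t^2}T\Big(\alpha(x_t)+\frac1T\sum_{s\ne t}\beta_s(x_t)\Big),\qquad W_t=\frac{a(x_t)g_t}T .
\]
On $\Omega$, by (ii) and (\ref{logder}), we have $\beta\lesssim\tau N^{-1/2}$, $\beta_s\lesssim\tau/\ell_J$ on $J$, and $V_t,W_t\lesssim1/N$. First order perturbation theory, together with $1+\tau gg^\top/T\ge1$, gives everywhere
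\begin{equation}\label{crude}
|\mathcal V\tilde x_i|\le|g|^2/T+\max_t|V_t|+2\tau|g||W|/T .
\end{equation}

{\it Its effect on the eigenvalues.} We work on $\Omega$. Let $\rho=\sum_i(\mathcal V\tilde x_i)\delta_{\tilde x_i}$. By (\ref{crude}), its total mass in absolute value is $\lesssim N$. Applying $\mathcal V$ to the logarithm of (\ref{det}) gives
\[
\hat\rho(\zeta)=\frac{M_N+\tau\,\mathcal VM_N}{1-\tau M_N}-\sum_tV_tf(\zeta-x_t).
\]
Expanding around $M$, we obtain the identity
\begin{equation}\label{expand}
\hat\rho=\frac M{1-\tau M}+\frac\Delta{(1-\tau M)^2}-\sum_tV_tf(\zeta-x_t)+R,\qquad
R=\frac\tau{1-\tau M_N}\Big(\frac{\Delta^2}{(1-\tau M)^2}+\mathcal VM_N\Big).
\end{equation}
Here $\mathcal VM_N=T^{-1}\sum_t\big(V_tg_t^2f'(\zeta-x_t)-2W_tg_tf(\zeta-x_t)\big)$ and $f'=-f-f^2$. So (ii) and Lemma \ref{reg} show that $R\lesssim\tau/N$ on $\mathcal D$. Also $R$ is holomorphic with $|R|\le N^{10}/y$ for $0<y\le1$, since this holds for every other term in the first identity of (\ref{expand}).

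On the real line $\im M=-\pi p$, whence $(1-\tau M)^{-2}=\alpha-i\pi p\gamma$. Therefore
\[
\Big[\frac M{1-\tau M}\Big]=\alpha p,\qquad \Big[\frac\Delta{(1-\tau M)^2}\Big]=\alpha[\Delta]+p\,\re\big(\gamma\Delta(x+i0)\big).
\]
On the other hand,
\[
\sum_tV_t\delta_{x_t}=(\alpha+\beta)(p+[\Delta])-T^{-2}\sum_tg_t^2\beta_t(x_t)\delta_{x_t}.
\]
The terms containing $\alpha$ cancel. For a bump $w$ on an occupied cell $J$, we are left with
\begin{equation}\label{four}
\rho(w)=\int wp\,\big(\re(\gamma\Delta(x+i0))-\beta\big)dx-[\Delta](\beta w)+\frac1{T^2}\sum_tg_t^2\beta_t(x_t)w(x_t)+[R](w).
\end{equation}
We bound the four terms in turn.
\begin{enumerate}
\item The first is $O(N^{-20})$. Apply Lemma \ref{extra} to $\Delta$ and to $wp\gamma\chi_{J'}$, with $s=\ell_J$ and $h=h_{J'}$, for each of the boundedly many cells $J'$ that meet $J$.
\item We have $|(\beta w)^{(l)}|\le Nh_J^{-l}$, because $|\Delta^{(l)}|\le C(\log N)^2y^{-l-1}$. Apply Lemma \ref{extra} with $s=h_J$ and $h=N^{-\delta}h_J$. The resulting heights lie in $\mathcal D$, so the second term is $\lesssim\ell_J\cdot\tau N^{-1/2}\cdot N^{-1/2}+N^{-20}$.
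\item By (ii) at height $\ell_J$, the number of $x_t$ in $J$ is $\lesssim N\ell_J^2$. So the third term is $\lesssim\tau\ell_J/N$.
\item Lemma \ref{extra}, with $s=\ell_J$ and $h=h_J$, shows that the last term is $\lesssim\tau\ell_J/N+N^{-20}$.
\end{enumerate}
Lemma \ref{smooth} now gives $\mathcal VF\lesssim\tau N^{-3/4}+N^{-10}$ on $\Omega$. By (\ref{crude}) and Lemma \ref{cycles} with $l=1$, the second moment of $\mathcal VF$ is polynomially bounded in $N$. The complement of $\Omega$ is thus negligible, and
\begin{equation}\label{VF}
\av{\mathcal VF}\lesssim\tau N^{-3/4}+N^{-10}.
\end{equation}

{\it Its divergence.} We integrate by parts in $x_t$ and $g_t$. The $\alpha$ part of $V_t$ contributes $g_t^2a(x_t)/T$, and $W_t$ contributes $(1-g_t^2)a(x_t)/T$. Hence
\[
\av{\mathcal VF}=\av{\partial_\tau F}+\Big\langle F\Big(\frac1T\sum_ta(x_t)+\frac1{T^2}\sum_{t\ne s}k_{ts}\Big)\Big\rangle,\qquad k_{ts}=g_t^2\,\frac{(p\beta_s)'}p(x_t).
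\]
The variable $k_{ts}$ has zero mean over $x_t$, and also over $(x_s,g_s)$. So the normalized double sum has $L^2$ norm at most $\sqrt2\,\av{k_{12}^2}^{1/2}/T$.

By (\ref{moment}) and $|f'|\le C|f|/y$, we have $\av{\beta_s(x)^2}\lesssim\tau^2$ and $\av{\beta_s'(x)^2}\lesssim\tau^2/\bar p(x)^2$. Both vanish outside the cells, and $p'/p\lesssim1$ on the cells. Thus
\[
\av{k_{12}^2}\lesssim\tau^2\int_{\cup J}\frac p{\bar p^{\,2}}\,dx\lesssim\tau^2N^{1/2}.
\]
The double sum contributes $\lesssim\tau N^{-3/4}$, and (\ref{VF}) concludes the proof.
\end{proof}

\subsection{Many factors}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\Theta\le N^{3/4}$. Let $u_k=T^{-1}\sum_{j\le k}b_{\theta_j}$. By (\ref{alpha}), $\|u_k\|_{C^{m+5}}\lesssim\Theta/N\le N^{-1/4}$.

Consider the model with the single factor $L_k$ and log-volatilities $x_t+u_{k-1}(x_t)$. We compare it with $P^{u_k}$. For $0\le\tau\le\tau_k=Q\theta_k$, put
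\[
u^{(\tau)}=u_{k-1}-\frac{\tau_k}T+\frac1T\int_\tau^{\tau_k}\alpha_{0,\tau'}\,d\tau' .
\]
Again $\|u^{(\tau)}\|_{C^{m+5}}\lesssim N^{-1/4}$. Let $A(\tau)$ be the mean of $F(\tau,\cdot,\cdot)$ when the log-volatilities have density $p=p_{u^{(\tau)}}$. The shift $-\tau_k/T$ is the scalar prefactor of $L_k$. So, by Lemma \ref{dual}, $A(\tau_k)$ is the mean of $\phi({\bf E})$ in the one-factor model. Also $A(0)$ is its mean under $P^{u_k}$.

The density satisfies $\partial_\tau p=T^{-1}\big((\alpha_{0,\tau}\circ\kappa)\,p\big)'$, where $\kappa$ is the inverse map for $u^{(\tau)}$. Proposition \ref{step} gives
\[
A'(\tau)-\Big\langle F\cdot\frac1T\sum_t\frac{(pw)'}p(x_t)\Big\rangle\lesssim\tau N^{-3/4}+N^{-10},\qquad w=\alpha_{0,\tau}\circ\kappa-\alpha_{u^{(\tau)},\tau}.
\]
The terms of the sum are independent and centered, and $\|w\|_{C^1}\lesssim\tau N^{-1/4}$ by (\ref{alpha}). By (\ref{logder}), the bracket is therefore $\lesssim\tau N^{-3/4}$. We integrate in $\tau$ and take the supremum over $\phi$. The two laws of ${\bf E}$ are at distance $\lesssim\theta_k^2N^{-3/4}+N^{-10}$.

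The remaining factors act by ${\bf E}\mapsto L_K\cdots L_{k+1}{\bf E}L_{k+1}\cdots L_K$. This is an independent random map, so it cannot increase the distance. Summing over $k$ and taking $\delta$ small proves the first bound.

For the second, follow the path $p=p_{su}$, $0\le s\le1$. The score of the volatility sample is $-\sum_t\big((u\circ\kappa)p\big)'(x_t)/p(x_t)$, and its $L^2$ norm is at most $C\sqrt T\|u\|_{C^1}$. Hence $\|P^u-P^0\|\lesssim\Theta/\sqrt N$.
\end{proof}

\section{Total variation distance to pure noise}

\subsection{The best test}

The smallest possible sum of the two error probabilities, for a test of $P^0$ against $P_\theta$, is $1-\|P_\theta-P^0\|$. We now compute it. With $u$ as in (\ref{u}), put
\[
\mathcal J=T\int\frac{\big((p_0u)'\big)^2}{p_0}\,dx .
\]

\begin{theorem}\label{power}
Fix $\mu,Q,\epsilon,\theta_*>0$. Suppose that $K\le N^2$, $0\le\theta_k\le\theta_*$ and $\Theta\le N^{3/4-\epsilon}$. Then $c\,\Theta^2/N\le\mathcal J\le C\,\Theta^2/N$ and, as $N\to\infty$,
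\[
\|P_\theta-P^0\|=\erf\big(\sqrt{\mathcal J/8}\big)+o(1).
\]
In particular, the distance tends to $0$ if and only if $\Theta/\sqrt N\to0$, and to $1$ if and only if $\Theta/\sqrt N\to\infty$.
\end{theorem}

Theorem \ref{main} reduces the problem to a comparison of two volatility distributions. We also need to know that ${\bf E}$ retains the relevant information on them. For $s>0$, let
\[
h_s(x)=\frac{se^x}{1+se^x},\qquad U(s)=\int h_sp_0,\qquad U_T(s)=\frac1T\sum_th_s(x_t).
\]

\begin{lemma}\label{recover}
Let ${\bf C}=1$, and let the $x_t$ have density $p_u$ with $\|u\|_\infty\to0$. Fix $z>0$, put $G=T^{-1}\Tr(z+{\bf E})^{-1}$, and let $s>0$ solve $1/Q-zs=U(s)$. Then
\[
1/Q-zG-U(G)=U_T(s)-U(s)+o_P\big(T^{-1/2}+\|u\|_\infty\big).
\]
\end{lemma}
\begin{proof}
Let $R_t$ be the resolvent $(z+{\bf E})^{-1}$ with day $t$ removed. Put $q_t=(\eta^t)^\top R_t\eta^t/T$ and $G_t=\Tr R_t/T$. The Sherman-Morrison formula gives
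\[
1/Q-zG=\frac1T\sum_th_{q_t}(x_t).
\]
We have $G_t=G+O(1/T)$. The variable $q_t-G_t$ is centered over $\eta^t$, and all its $L^l$ norms are $O(T^{-1/2})$.

With probability tending to one, ${\bf E}$ is the sum of a matrix of bounded norm and a matrix of rank at most $N/2$, which collects the most volatile days. So $G$, the $G_t$ and the $q_t$ all exceed some $c>0$. We may therefore modify $h_s$ for $s<c$, so that its first two $s$-derivatives are bounded uniformly in $x$. Taylor's formula gives
\[
1/Q-zG-U_T(G)=\frac1T\sum_tX_t+O_P(1/T),\qquad X_t=(\partial_sh)_{G_t}(x_t)\,(q_t-G_t).
\]
Removing another day $t'$ changes $R_t$ by a matrix of rank one and norm at most $1/z$. It thus changes $X_t$ by $O(1/T)$ in $L^2$, and the modified variable is orthogonal to $X_{t'}$. Hence $\av{X_tX_{t'}}=O(T^{-3/2})$, and
\[
1/Q-zG=U_T(G)+O_P(T^{-3/4}).
\]
Since $U_T\to U$ and both are increasing, $G\to s$ in probability. The first two derivatives of $U_T-U$ are $O(T^{-1/2}+\|u\|_\infty)$ in $L^2$, uniformly near $s$. So the supremum of $|(U_T-U)'|$ near $s$ is of the same order in probability. We can then replace $G$ by $s$ in $(U_T-U)(G)$.
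\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Lemma \ref{reg} gives $\|u\|_{C^3}\le C\Theta/T$, and hence the upper bound on $\mathcal J$. Choose $x_0$ with $\re M_0(x_0)\le-1/2$. Then $\alpha_{0,\tau}(x_0)\le(1+\tau/2)^{-2}$, so $u(x_0)\le-c\Theta/T$. The lower bound follows from $|p_0u|(x_0)\le\int|(p_0u)'|\le\sqrt{\mathcal J/T}$.

By Theorem \ref{main}, we may replace $P_\theta$ by $P^u$. We may assume $\Theta>0$ and pass to a subsequence along which $\Theta/\sqrt T\to\xi\in[0,\infty]$ and $Tu/\Theta\to w$, boundedly and locally in $C^2$. The function $S=-(p_0w)'/p_0$ has mean zero. It is not zero, because $w(x_0)<0$.

If $\xi<\infty$, dominated convergence gives $\mathcal J\to\xi^2\av{S^2}$ and
\[
\sqrt T(\sqrt{p_u}-\sqrt{p_0})\to\tfrac12\xi S\sqrt{p_0}\quad\text{in }L^2 .
\]
Under this condition, the log-likelihood ratio of the two volatility samples is $\xi T^{-1/2}\sum_tS(x_t)-\xi^2\av{S^2}/2+o_P(1)$ \cite[Lemma 25.14]{vdV}. Their total variation distance is therefore $\erf(\sqrt{\mathcal J/8})+o(1)$. It is an upper bound for $\|P^u-P^0\|$.

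For the lower bound we use the statistics $\sqrt T(1/Q-zG-U(G))$, which are functions of ${\bf E}$. By Lemma \ref{recover}, finitely many of them are jointly asymptotically normal under $P^0$, with mean zero and with the covariances of the corresponding $h_s(x_1)$. Under $P^u$, if $\xi<\infty$, the covariances are the same and the means are $\xi\av{h_sS}$. If $\xi=\infty$, each statistic equals $(\Theta/\sqrt T)(\av{h_sS}+o_P(1))$ under $P^u$.

As $z$ varies, $s$ sweeps an interval. The corresponding $h_s=s/(s+e^{-x})$ span a dense subspace of $L^2(p_0)$, since a function orthogonal to them defines a measure whose Stieltjes transform vanishes. If $\xi<\infty$, linear combinations that approximate $S$ give tests that approach the upper bound. If $\xi=\infty$, any $s$ with $\av{h_sS}\ne0$ gives a test whose errors tend to zero.
\end{proof}

\subsection{Applications}

For a bounded number of factors, the randomness of ${\bf C}$ can be removed.

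\begin{theorem}\label{fixed}
Fix $\mu,Q>0$, $K$ and $\theta_1,\dots,\theta_K>0$. Let ${\bf C}$ be deterministic, with eigenvalues $1+\theta_1,\dots,1+\theta_K$ and all others equal to one. Then the total variation distance between the joint law of the eigenvalues of ${\bf E}$ and the same law for ${\bf C}=1$ tends to zero.
\end{theorem}
\begin{proof}
Let $\phi_N$ be functions of the eigenvalues with $|\phi_N|\le1$. For a symmetric $K\times K$ matrix $H$, let $\Psi_N(H)$ be the mean of $\phi_N$ for
\[
{\bf C}=\big(1+\mathrm{diag}(\theta)+H/\sqrt N\big)\oplus1,
\]
minus its mean under $P^0$. By Pinsker's inequality for the Gaussian data at given volatilities, a small change of ${\bf C}$ moves the law by at most $C\sqrt T$ times its Hilbert-Schmidt norm. So the $\Psi_N$ are uniformly Lipschitz. Any subsequence has a further subsequence that converges locally uniformly to a bounded continuous $\Psi$. We must show that $\Psi(0)=0$.

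The function $\Psi_N$ depends only on the spectrum of ${\bf C}$. Entries $H_{kl}$ with $\theta_k\ne\theta_l$ move this spectrum by $O(1/N)$. Hence $\Psi$ depends only on the blocks of $H$ that correspond to equal strengths, and it is invariant under rotations of each block.

Now take the model (\ref{prior}) with strengths $\theta_k+h_k/\sqrt N$, for fixed real $h_k$. By Theorem \ref{main}, its distance to $P^0$ tends to zero. This remains true without the scalar prefactors, which only shift the $x_t$ by $O(1/N)$. Write $v_k\cdot v_l=\delta_{kl}+\Gamma_{kl}/\sqrt N$. The entries of the symmetric matrix $\Gamma$ become independent Gaussians, with variance $2$ on the diagonal and $1$ off it. Expand (\ref{prior}) to first order in the Gram-Schmidt basis of the $v_k$. Inside a block of strength $\theta$, this gives
\[
H_{kk}=h_k+\theta\,\Gamma_{kk}+o_P(1),\qquad H_{kl}=\theta\sqrt{1+\theta}\;\Gamma_{kl}+o_P(1)\quad(k\ne l).
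\]
So the mean of $\Psi$ at this limiting Gaussian matrix is zero for every $h$.

Add to each $h_k$ an independent centered Gaussian of variance $2\theta_k^3$. The noise in each block is then a rotation invariant Gaussian matrix. The convolution of $\Psi$ with its law is invariant under block rotations and vanishes on diagonal matrices, so it vanishes identically. A bounded continuous function whose convolution with a nondegenerate Gaussian vanishes is zero.
\end{proof}

These results bear on both questions raised in \cite{BBP}. The first was the number of meaningful eigenvalues. Take $K\simeq\nu\sqrt N$ factors of equal strength $\theta$. Theorem \ref{power} holds with
\[
\mathcal J\to\frac{\nu^2}Q\int\frac{\big((p_0b_\theta)'\big)^2}{p_0}\,dx .
\]
No test based on ${\bf E}$ can have a sum of errors asymptotically below $1-\erf(\sqrt{\mathcal J/8})$ uniformly over the matrices ${\bf C}$ whose spectrum is within a fixed small distance of this spiked spectrum. In particular, no rule based on ${\bf E}$ can consistently count factors of bounded strength, or even decide that $o(\sqrt N)$ of them are present.

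The second question was the origin of deviations from the noise spectrum. Suppose that the strengths are bounded and $\sqrt N\ll\Theta\le N^{3/4-\epsilon}$. Then the deviation is detected with certainty, but its origin cannot be identified. By Theorem \ref{main}, uncorrelated stocks whose volatilities are changed by a relative amount $O(\Theta/N)$ produce asymptotically the same law of ${\bf E}$.

The information is lost in forming ${\bf E}$, and is still present in the returns. For ${\bf C}$ as in Theorem \ref{fixed}, $|{\bf C}^{1/2}\eta^t|^2/N\to1$ uniformly in $t$. The Pearson matrix of the normalized returns $\sqrt N\,r^t/|r^t|$ is thus within $o(1)$ of the Gaussian one in operator norm. It has an outlier for every $\theta_k>Q^{-1/2}$ \cite{BS}. Removing the daily volatility, as was done in \cite{BBP}, therefore lowers the number of such factors needed for detection from order $\sqrt N$ to one.

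\section{Conclusion}

We have shown that, for the Pearson matrix of Student variables, positive factors of bounded strength drawn from the model (\ref{prior}) are equivalent to a change of the volatility distribution, as long as $\Theta\le N^{3/4-\epsilon}$. The equivalence concerns the full law of the matrix. In this range it gives the exact limiting error of the best test against pure Student noise, with a threshold at $\Theta\asymp\sqrt N$.

Several points are left open. For a growing number of factors we average over the loadings, so that the lower bounds are minimax bounds and are not proved for each individual ${\bf C}$. We have not treated isolated eigenvalues of ${\bf C}$ below one, which can create outliers at the left edge, and we have not optimized $c_0$.

We have also not proved that the exponent $3/4$ is optimal, although a heuristic argument suggests that it is. Among the largest $\sqrt N$ eigenvalues, the relative spacing is comparable to the random overlap $N^{-1/2}$ between two days. The repulsion of these levels should measure that overlap to relative precision $N^{-1/4}$, while the factors change it by a relative amount $\Theta/N$. It would be interesting to know whether this yields a test that separates correlations from volatility when $\Theta\gg N^{3/4}$.

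\end{document}
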